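# The order of the hypotheses in minimax inequalities for several functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how semicontinuity and convexity hypotheses must be distributed among real functions $f_1\le\dots\le f_N$ on $X\times Y$ in order to force $\inf_y\sup_x f_1\le\sup_x\inf_y f_N$. We give the complete answer for twelve standard hypotheses when the functions are bounded and $X,Y$ are finite-dimensional compact convex sets. We do the same for ten of these hypotheses on convex sets of arbitrary dimension, and for eight of them on $G$-convex spaces, in both cases with only $Y$ assumed compact. In the last setting the arrangement used by Balaj is the only one that works. On convex sets there are others, among them a six-function inequality that involves no upper semicontinuity.

*Keywords:* Minimax inequality; $G$-convex space; Quasiconvex function; Transfer semicontinuity; Helly's theorem

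## 1. Introduction

Sion's theorem [1] imposes four hypotheses on one function. Fan [2] divided them between two functions, and versions with more functions followed (see Granas and Liu [3]). In the inequality of Balaj [4, Theorem 4] for compact $G$-convex spaces, each hypothesis has a function of its own. In particular, his result gives $\inf_y\sup_x f_1\le\sup_x\inf_y f_4$ when $f_1\le f_2\le f_3\le f_4$ are, in this order, transfer lower semicontinuous in $y$, quasiconcave in $x$, quasiconvex in $y$ and transfer upper semicontinuous in $x$.

Once the hypotheses are separated, they can be permuted, repeated or replaced by their usual variants. Which arrangements give a true theorem? Many sufficient conditions for two functions are known [5–8], and Greco [9] studied transformations that produce functions with a saddle value, but we know of no classification of this kind. We obtain one in each of three settings (Theorems 6, 7 and 9).

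We first fix the terminology. All spaces are nonempty and Hausdorff, convex sets lie in real Hausdorff topological vector spaces, and functions are real valued.

A *$G$-convex space*, in the sense of Park and Kim (see [4], with $D=X$), is a topological space $X$ together with, for each nonempty finite $A\subset X$, a set $\Gamma(A)\subset X$ and a continuous map $\Phi_A:\Delta_A\to X$. Here $\Delta_A$ is the standard simplex with vertices indexed by $A$, and one requires $\Phi_A(\Delta_B)\subset\Gamma(B)$ for $\emptyset\ne B\subset A$. A function $\varphi$ on $X$ is *quasiconcave* if $\varphi\ge\min_A\varphi$ on $\Gamma(A)$ for every $A$, and *quasiconvex* if $-\varphi$ is quasiconcave. Unless otherwise stated, a convex set carries $\Gamma(A)=\operatorname{co}A$.

For $f:X\times Y\to\mathbb R$ put
$$\overline v(f)=\inf_{y\in Y}\sup_{x\in X}f(x,y),\qquad \underline v(f)=\sup_{x\in X}\inf_{y\in Y}f(x,y).$$
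We denote twelve properties of $f$ by *letters*.

| Letters | Meaning |
|---|---|
| $l_x,\ l_y,\ l_{xy}$ | lower semicontinuous in $x$; in $y$; jointly |
| $u_x,\ u_y,\ u_{xy}$ | upper semicontinuous in $x$; in $y$; jointly |
| $t_x,\ t_y$ | transfer upper semicontinuous in $x$; transfer lower semicontinuous in $y$ |
| $q_x,\ q_y$ | quasiconcave in $x$; quasiconvex in $y$ |
| $c_x,\ c_y$ | concave in $x$; convex in $y$ |

Property $t_x$ means that whenever $f(x,y)<\lambda$, there is $y'\in Y$ with $f(\cdot,y')<\lambda$ on a neighborhood of $x$. Property $t_y$ means that whenever $f(x,y)>\lambda$, there is $x'\in X$ with $f(x',\cdot)>\lambda$ on a neighborhood of $y$.

A *pattern* is a finite sequence $(P_1,\dots,P_N)$ of sets of letters, each closed under the implications
$$l_{xy}\Rightarrow l_x,l_y;\quad u_{xy}\Rightarrow u_x,u_y;\quad l_y\Rightarrow t_y;\quad u_x\Rightarrow t_x;\quad c_x\Rightarrow q_x;\quad c_y\Rightarrow q_y.$$
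A chain $f_1\le\dots\le f_N$ *realizes* the pattern if each $f_i$ has all the properties in $P_i$. The pattern is *valid* in a given setting if every chain realizing it there satisfies
$$\overline v(f_1)\le\underline v(f_N).\tag{$*$}$$
A pattern *contains* the word $p_1\dots p_k$ if there are indices $i_1\le\dots\le i_k$, not necessarily distinct, with $p_j\in P_{i_j}$ for all $j$. For instance, the hypotheses of Sion, Fan and Balaj quoted above all contain $t_yq_xq_yt_x$. Our results are expressed through the two sets of words
$$\mathcal A=\{t_y,\ u_{xy},\ c_y,\ c_xu_y,\ q_yu_xu_y\},\qquad \mathcal B=\{t_x,\ l_{xy},\ c_x,\ l_xc_y,\ l_xl_yq_x\}.$$

**Remark 1.** Say that $f_1\le\dots\le f_k$ *spells* $p_1\dots p_k$ if each $f_j$ has property $p_j$. If $(*)$ holds for all chains spelling a word, then every pattern containing that word is valid, as one sees by passing to $f_{i_1}\le\dots\le f_{i_k}$.

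**Remark 2.** Changing all signs and exchanging the two variables reverses a chain and leaves $(*)$ unchanged. This *duality* reverses words and makes the exchanges
$$l_x\leftrightarrow u_y,\quad l_y\leftrightarrow u_x,\quad l_{xy}\leftrightarrow u_{xy},\quad t_x\leftrightarrow t_y,\quad q_x\leftrightarrow q_y,\quad c_x\leftrightarrow c_y.$$
In particular it exchanges $\mathcal A$ and $\mathcal B$.

**Remark 3.** Let $\mathcal A'\subset\mathcal A$ and $\mathcal B'\subset\mathcal B$, and suppose that a pattern contains no word $\alpha q_xq_y\beta$ with $\alpha\in\mathcal A'$, $\beta\in\mathcal B'$. Then it splits into three consecutive, possibly empty, segments such that the first contains no word of $\mathcal A'$, the second does not contain $q_xq_y$, and the third contains no word of $\mathcal B'$.

Indeed, take the first segment as long as possible, and then the third as long as possible in what remains. If a nonempty segment $(P_i,\dots,P_k)$ is left, then $(P_1,\dots,P_i)$ contains a word of $\mathcal A'$ and $(P_k,\dots,P_N)$ contains a word of $\mathcal B'$. Hence this segment cannot contain $q_xq_y$.

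## 2. Main results

Lower semicontinuity in $y$ normally serves to replace $X$ by a finite set. Our first lemma obtains such a reduction from three other hypotheses, placed on three different functions. The use of a small simplex in its proof is familiar from open graph theorems for preferences [10].

**Lemma 1.** *Let $X$ be a compact space and $Y$ a compact convex set of finite dimension $n$. Suppose that $f_1\le f_2\le f_3$ spells $q_yu_xu_y$ and that $\lambda<\overline v(f_1)$. Then there are $x_0,\dots,x_n\in X$ such that $\max_i f_3(x_i,y)\ge\lambda$ for all $y\in Y$.*

**Proof.** The case $n=0$ is trivial, so let $n\ge1$ and regard $Y$ as a subset of $\mathbb R^n$ with nonempty interior. The sets
$$B(x)=\{y\in Y:f_1(x,y)<\lambda\}\qquad(x\in X)$$
are convex and have empty intersection. For $\delta>0$ let $K_\delta(x)$ be the set of centers of the open balls of radius $\delta$ in $\mathbb R^n$ that are contained in $B(x)$. This is a compact convex subset of $B(x)$. By Helly's theorem there are $x_0^\delta,\dots,x_n^\delta\in X$ with
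$$K_\delta(x_0^\delta)\cap\dots\cap K_\delta(x_n^\delta)=\emptyset.\tag{1}$$
Let $(x_0,\dots,x_n)$ be a cluster point of these tuples as $\delta\to0$.

Suppose that the set $O=\{y\in Y:\max_i f_3(x_i,y)<\lambda\}$ is nonempty. It is open in $Y$, so it contains the vertices $w_0,\dots,w_n$ of a nondegenerate simplex $W$. We have $f_2(x_i,w_j)<\lambda$ for all $i,j$. Hence each $x_i$ has a neighborhood $U_i$ such that
$$f_1(x,w_j)\le f_2(x,w_j)<\lambda\qquad(x\in U_i,\ 0\le j\le n).$$
By convexity, $W\subset B(x)$ for $x\in U_i$. There are arbitrarily small $\delta$ with $x_i^\delta\in U_i$ for all $i$. For a sufficiently small such $\delta$, the barycenter of $W$ lies in every $K_\delta(x_i^\delta)$, contrary to (1). $\square$

All five words of $\mathcal A$ now lead to the same conclusion.

**Lemma 2.** *Let $X$ be convex and $Y$ compact convex. Let $f_1\le\dots\le f_k$ spell a word $\alpha\in\mathcal A$, and let $\lambda<\overline v(f_1)$. Assume in addition that:*

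*(i) if $\alpha=c_y$ or $\alpha=c_xu_y$, then $f_1$ is bounded and both sets are compact and finite-dimensional;*

*(ii) if $\alpha=q_yu_xu_y$, then $X$ is compact and $Y$ is finite-dimensional.*

*Then $f_k\ge\lambda$ on some closed set $S\subset X\times Y$ that projects onto $Y$. If $\alpha=t_y$ or $\alpha=c_y$, one can take $S\subset F\times Y$ with $F$ finite.*

**Proof.** For $\alpha=u_{xy}$ take $S=\{f_1\ge\lambda\}$. For $\alpha=q_yu_xu_y$ take $S=\bigcup_i\{x_i\}\times\{y:f_3(x_i,y)\ge\lambda\}$, with the points $x_i$ of Lemma 1.

Let $\alpha=t_y$. Each point of $Y$ has a closed neighborhood $V$ on which $f_1(x,\cdot)>\lambda$ for some $x$. Finitely many of these neighborhoods cover $Y$, and $S$ is the union of the corresponding sets $\{x\}\times V$.

In the remaining two cases let $|f_1|\le M$, and choose $0<\varepsilon<1$ with $\lambda+2M\varepsilon<\overline v(f_1)$.

Let $\alpha=c_y$. Fix $b$ in the relative interior of $Y$ and put
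$$\tilde f(x,y)=f_1(x,(1-\varepsilon)y+\varepsilon b)-2M\varepsilon .$$
Then $\tilde f\le f_1$ and $\overline v(\tilde f)>\lambda$. A convex function is continuous on the relative interior of its domain, so $\tilde f$ is continuous in $y$. Now apply the case $t_y$ to $\tilde f$.

Let $\alpha=c_xu_y$. Fix $a$ in the relative interior of $X$ and put $X'=(1-\varepsilon)X+\varepsilon a$. By concavity,
$$f_1((1-\varepsilon)x+\varepsilon a,y)\ge f_1(x,y)-2M\varepsilon,$$
so $E=\{(x,y)\in X'\times Y:f_1(x,y)\ge\lambda\}$ projects onto $Y$. Since $X'$ is a compact subset of the relative interior of $X$, the uniformly bounded concave functions $f_1(\cdot,y)$ have a common Lipschitz constant on $X'$. If $(x_\nu,y_\nu)\in E$ converges to $(x,y)$, it follows that
$$f_2(x,y)\ge\limsup_\nu f_2(x,y_\nu)\ge\limsup_\nu f_1(x,y_\nu)\ge\lambda .$$
Thus $S=\overline E$ has the required properties. $\square$

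The next statement is a form of von Neumann's intersection lemma and is not new (compare Ha [11]). We include a proof, which does not use local convexity.

**Lemma 3.** *Let $X,Y$ be compact convex sets, with $X$ of finite dimension $n$. Let $S,T\subset X\times Y$ be closed sets such that $S$ projects onto $Y$ and $T$ projects onto $X$. Then there is a point $(x,y)$ with*
$$x\in\operatorname{co}\{x':(x',y)\in S\},\qquad y\in\operatorname{co}\{y':(x,y')\in T\}.$$

**Proof.** Let $\hat S$ be the set of points satisfying the first relation. It is closed, by Carathéodory's theorem and compactness.

Given $\varepsilon>0$, take a finite cover of $X$ by nonempty open sets $O_j$ of diameter less than $\varepsilon$, with no point in more than $n+1$ of them. Choose a subordinate partition of unity $(\varphi_j)$ and points $(a_j,b_j)\in T$ with $a_j\in O_j$. Put $\psi(x)=\sum_j\varphi_j(x)b_j$. Kakutani's theorem, applied to $x\mapsto\{x':(x',\psi(x))\in\hat S\}$, gives $x_\varepsilon$ with $(x_\varepsilon,\psi(x_\varepsilon))\in\hat S$. We can write $\psi(x_\varepsilon)$ as a convex combination
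$$\sum_{i=0}^n\theta_i^\varepsilon b_i^\varepsilon,\qquad\text{where }(a_i^\varepsilon,b_i^\varepsilon)\in T\text{ and }|a_i^\varepsilon-x_\varepsilon|<\varepsilon .$$
Along a subnet as $\varepsilon\to0$ we have $x_\varepsilon\to x$, $\theta_i^\varepsilon\to\theta_i$ and $b_i^\varepsilon\to y_i$. Then $(x,y_i)\in T$ for all $i$, and $(x,\sum_i\theta_iy_i)\in\hat S$. $\square$

We turn to the counterexamples. A single family of functions on $[-1,1]^2$ will refute every pattern that is invalid in finite dimension. It starts from a function with a jump, in the spirit of the example in [1].

Let $\sigma(s)=1$ for $s>0$ and $\sigma(s)=-1$ for $s\le0$, and put
$$g_3(x,y)=x\sigma(y)-\tfrac12,\qquad m_1(x,y)=|x|+xy-\tfrac12,\qquad m_2(x,y)=\max\{m_1(x,y),\tfrac12-|y|\}.$$
For $r>0$ let $\rho_1(r)=\min\{r,1/r\}$ and $\rho_2(r)=\min\{1,1/r\}$, and let $\rho_1(0)=\rho_2(0)=0$. For $j=1,2$ define
$$g_j(x,y)=\begin{cases}-x-\frac12,&y\le0,\\[3pt] \min\Big\{x-\frac12,\ 2\rho_j\Big(\frac{4(1-x)}{y}\Big)-\frac32\Big\},&y>0.\end{cases}$$
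Finally, write $g^*(x,y)=-g(-y,x)$. This operation reverses inequalities, replaces each property by its dual, and satisfies $\underline v(g^*)=-\overline v(g)$.

**Lemma 4.** *(a) We have*
$$g_1\le g_2\le g_3\le m_1\le m_2\le g_3^*\le g_2^*\le g_1^*,\qquad g_3\le m_2^*\le m_1^*\le g_3^*.$$

*(b) For each $y$ there is $x<1$ with $g_1(x,y)\ge\frac14$. Hence $\overline v(g_1)\ge\frac14$ and $\underline v(g_1^*)\le-\frac14$.*

*(c) The functions have the following properties.*

| Function | Properties |
|---|---|
| $g_1$ | $l_x,\ u_x,\ t_x,\ u_y,\ q_x$ |
| $g_2$ | $l_x,\ t_x,\ u_y,\ q_x,\ q_y$ |
| $g_3$ | $l_x,\ u_x,\ t_x,\ q_x,\ c_x,\ q_y$ |
| $m_1$ | joint continuity, $q_y,\ c_y$ |
| $m_2$ | joint continuity, $q_x$ |

*(d) These properties, and the dual properties of the starred functions, persist on $[-1,1)\times[-1,1]$. On this set $g_2$ also has $u_{xy}$.*

**Proof.** (a) Clearly $g_1\le g_2\le g_3$. If $x\sigma(y)>0$, then $xy\ge0$ and so $x\sigma(y)\le|x|+xy$. Otherwise $x\sigma(y)\le0\le|x|+xy$. Thus $g_3\le m_1$.

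Next, $g_3^*(x,y)=\frac12+\sigma(x)y$ dominates both $\frac12-|y|$ and $m_1(x,y)=|x|(1+\sigma(x)y)-\frac12$. This proves the first chain.

Applying $*$ to $g_3\le m_1\le m_2\le g_3^*$ gives
$$g_3(-x,-y)\le m_2^*(x,y)\le m_1^*(x,y)\le g_3^*(x,y).$$
The second chain follows because $m_2^*$ is invariant under $(x,y)\mapsto(-x,-y)$.

(b) Take $x=-1$ if $y\le0$, and $x=1-y/4$ if $y>0$.

(c) The assertions on $g_3$ and $m_1$ are immediate. For $y\ge0$, the function $m_2(\cdot,y)$ is constant on $[-1,0]$ and nondecreasing on $[0,1]$. By symmetry it is monotone for $y\le0$ too. Hence $m_2$ has $q_x$.

On $[0,\infty)$ both $\rho_j$ are quasiconcave, $\rho_1$ is continuous, and $\rho_2$ is lower semicontinuous. This gives $l_x$ and $q_x$ for $g_1$ and $g_2$, and $u_x$ for $g_1$.

For $j=1,2$, the function $g_j(x,\cdot)$ equals a constant not less than $-\frac32$ on $[-1,0]$, is continuous on $(0,1]$, and tends to $-\frac32$ as $y\downarrow0$. This gives $u_y$. Moreover, $g_2(x,\cdot)$ is nondecreasing on $(0,1]$, so its sublevel sets are intervals and $g_2$ has $q_y$.

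It remains to check $t_x$ for $g_2$. At $x<1$ the function $g_2(\cdot,y)$ is continuous, and we take $y'=y$. At $x=1$ we take $y'=-1$, since $g_2(1,y)=-\frac32$ for every $y$ and $g_2(\cdot,-1)$ is continuous.

(d) The only property whose persistence needs comment is $t_y$ for $g_2^*$. By the preceding paragraph, the point $x'$ that it requires can be taken to be $x$ or $-1$, so it remains available.

The restrictions of $g_2$ to $\{x<1,\ y>0\}$ and to $\{y\le0\}$ are continuous. As a point of the first set tends to $(x,0)$ with $x<1$, the value of $g_2$ tends to $-\frac32\le g_2(x,0)$. This gives $u_{xy}$. $\square$

**Lemma 5.** *(a) A pattern containing no word of $\mathcal A$ is realized by a chain with terms in $\{g_1,g_2,g_3\}$.*

*(b) A pattern containing no word of $\mathcal B$ is realized by a chain with terms in $\{g_3^*,g_2^*,g_1^*\}$.*

*(c) A pattern containing neither $q_xq_y$ nor $c_yc_x$ is realized by a chain with terms in $\{m_1,m_2\}$ if $c_x$ does not occur in it, and by a chain with terms in $\{m_2^*,m_1^*\}$ otherwise.*

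**Proof.** (a) Only the letters $l_x,u_x,t_x,u_y,q_x,c_x,q_y$ can occur. Let $r$ be the least index such that $(P_1,\dots,P_r)$ contains $c_x$ or $q_yu_x$, with $r=N+1$ if there is none. For $i\ge r$ we have $u_y\notin P_i$, and we put $f_i=g_3$.

For $i<r$ we have $c_x\notin P_i$. Let $s$ be the least index below $r$ with $q_y\in P_s$, with $s=r$ if there is none. For $s\le i<r$ we have $u_x\notin P_i$, and we put $f_i=g_2$. For $i<s$ we put $f_i=g_1$. By Lemma 4 this chain realizes the pattern.

(b) This is dual to (a).

(c) Let $e$ be the least index with $q_x\in P_e$, with $e=N+1$ if there is none. The letters $q_x,c_x$ do not occur before $e$, and the letters $q_y,c_y$ do not occur from $e$ on. If $c_x$ does not occur at all, use $m_1$ before $e$ and $m_2$ from $e$ on. Otherwise $c_y$ cannot occur, since the pattern does not contain $c_yc_x$. In that case use $m_2^*$ before $e$ and $m_1^*$ from $e$ on. $\square$

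**Theorem 6.** *A pattern is valid for bounded functions on products of finite-dimensional compact convex sets if and only if it contains $c_yc_x$ or a word*
$$\alpha\,q_xq_y\,\beta,\qquad\alpha\in\mathcal A,\ \beta\in\mathcal B.$$
*Every other pattern fails already for $X=Y=[-1,1]$.*

**Proof.** For sufficiency we use Remark 1. Let $f_1\le f_2$ spell $c_yc_x$, and let $\lambda<\overline v(f_1)$. Lemma 2 gives finitely many points $x_i$ with $\max_i f_1(x_i,\cdot)\ge\lambda$ on $Y$. By the theorem of Fan, Glicksberg and Hoffman [12], if the maximum of finitely many convex functions on a convex set is everywhere at least $\lambda$, then so is one of their convex combinations. Thus, for suitable weights $\theta_i$,
$$f_2\Big(\sum_i\theta_ix_i,\ y\Big)\ge\sum_i\theta_if_1(x_i,y)\ge\lambda\qquad(y\in Y),$$
and $(*)$ follows.

Now let $f_1\le\dots\le f_N$ spell $\alpha q_xq_y\beta$, where $\alpha$ has length $k$. Suppose that
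$$\underline v(f_N)<\mu<\lambda<\overline v(f_1).\tag{2}$$
Lemma 2 and its dual give closed sets $S$ and $T$, projecting onto $Y$ and $X$ respectively, with $f_k\ge\lambda$ on $S$ and $f_{k+3}\le\mu$ on $T$. Let $(x,y)$ be the point given by Lemma 3. Since $f_{k+1}$ has $q_x$ and $f_{k+2}$ has $q_y$, we get
$$\lambda\le f_{k+1}(x,y)\le f_{k+2}(x,y)\le\mu,\tag{3}$$
a contradiction.

Conversely, suppose that a pattern contains none of the listed words. Split it as in Remark 3, and realize the three segments by parts (a), (c) and (b) of Lemma 5. By Lemma 4, the three chains join into one chain of bounded functions on the square, with $\overline v(f_1)\ge\frac14$ and $\underline v(f_N)\le-\frac14$. $\square$

The word $c_yc_x$ is a finite-dimensional form of the two-function inequality of Simons [5]. When $\alpha$ and $\beta$ are single letters, sufficiency is a routine consequence of known coincidence theorems, and we claim no novelty for it. The chain inequalities given by the longer words, and the completeness of the list, appear to be new.

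We next pass to the setting of Sion's theorem.

**Theorem 7.** *A pattern in which $c_x$ and $c_y$ do not occur is valid for all convex sets $X$ and all compact convex sets $Y$ if and only if it contains one of the three words*
$$t_yq_xq_y\,t_x,\qquad t_yq_xq_y\,l_{xy},\qquad t_yq_xq_y\,l_xl_yq_x .$$

**Proof.** Let a chain spell one of these words, written as $t_yq_xq_y\beta$, and assume (2). Lemma 2 gives a finite set $F\subset X$ and a closed set $S\subset F\times Y$ that projects onto $Y$, with $f_1\ge\lambda$ on $S$.

The set $X_0=\operatorname{co}F$ is compact and finite-dimensional. The restrictions of $f_4,\dots,f_N$ to $X_0\times Y$ still spell $\beta$, and $\sup_{X_0}\inf_Yf_N<\mu$. The dual of Lemma 2 gives a closed set $T\subset X_0\times Y$ that projects onto $X_0$, with $f_4\le\mu$ on $T$. Lemma 3 now leads to the contradiction (3), with $k=1$.

Suppose that the pattern contains none of the three words. Apply Remark 3 with $\mathcal A'=\{t_y\}$ and $\mathcal B'=\mathcal B$, and take $X=[-1,1)$, $Y=[-1,1]$. The letters $t_y,l_y,l_{xy}$ do not occur in the first segment, so by Lemma 4(d) it is realized by copies of $g_2$. Realize the other two segments by restricting the chains of Lemma 5. By Lemma 4(a) and (b), the resulting chain violates $(*)$. $\square$

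Written out, the third word gives the following inequality.

**Corollary 8.** *Let $X$ be convex and $Y$ compact convex. Let $f_1\le\dots\le f_6$ be functions on $X\times Y$ such that:*

*(i) $f_1$ is transfer lower semicontinuous in $y$;*

*(ii) $f_2$ is quasiconcave in $x$;*

*(iii) $f_3$ is quasiconvex in $y$;*

*(iv) $f_4$ is lower semicontinuous in $x$;*

*(v) $f_5$ is lower semicontinuous in $y$;*

*(vi) $f_6$ is quasiconcave in $x$.*

*Then $\inf_y\sup_x f_1\le\sup_x\inf_y f_6$.*

When the six functions coincide, this is the known minimax theorem for a separately lower semicontinuous quasiconcave–quasiconvex function, which goes back to Tuy [13]. See [11,14] for jointly semicontinuous functions and [15] for further one-function results. By Theorem 7, the corollary becomes false if any of (i)–(vi) is omitted, if the hypotheses on $f_4$ and $f_5$ are interchanged, or if (v) is weakened to transfer lower semicontinuity.

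Our last theorem shows that Corollary 8 does not extend to $G$-convex spaces.

**Theorem 9.** *(a) A pattern in the letters $l_x,l_y,u_x,u_y,t_x,t_y,q_x,q_y$ is valid for all $G$-convex spaces $X$ and all compact $G$-convex spaces $Y$ if and only if it contains $t_yq_xq_yt_x$.*

*(b) If moreover $l_x$ and $u_y$ do not occur, the same criterion holds when both spaces are required to be compact.*

**Proof.** Sufficiency is essentially [4, Theorem 4]. We recall the standard argument, which does not need $X$ to be compact. Let $f_1\le\dots\le f_4$ spell $t_yq_xq_yt_x$, and suppose that $\underline v(f_4)<\lambda<\overline v(f_1)$.

By $t_y$ and a partition of unity, there are a finite set $A\subset X$ and a continuous map $\varphi:Y\to\Delta_A$ such that $\varphi_a(y)>0$ implies $f_1(a,y)>\lambda$. Similarly, there are a finite set $B\subset Y$ and a continuous map $\psi:\Phi_A(\Delta_A)\to\Delta_B$ such that $\psi_b(x)>0$ implies $f_4(x,b)<\lambda$. Brouwer's theorem, applied to $\varphi\circ\Phi_B\circ\psi\circ\Phi_A$, gives points with $x=\Phi_A(\varphi(y))$ and $y=\Phi_B(\psi(x))$. Then $f_3(x,y)<\lambda<f_2(x,y)$, a contradiction.

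Necessity in (b) follows from Theorem 6, because the only word listed there that such a pattern can contain is $t_yq_xq_yt_x$. For necessity in (a) we take $Y=[-1,1]$ and construct $X$ in four steps.

*Step 1: the space.* Let $J_0=[-1,-\frac34]$. Let $I$ be the set of pairs $\xi=(p_\xi,J_\xi)$, where $p_\xi\in[-1,1)$ and $J_\xi$ is a nondegenerate closed subinterval of $J_0$. Fix a linear order on $I$.

Let $X$ be the set of finitely supported probability vectors $x=(x_\xi)_{\xi\in I}$, with vertices $e_\xi$. Declare a set open if its trace on each simplex spanned by finitely many vertices is open. Continuity and semicontinuity of functions on $X$ can then be tested on these simplices. In particular, $X$ is Hausdorff and
$$\pi(x)=\sum_\xi x_\xi p_\xi$$
is a continuous map of $X$ onto $[-1,1)$.

*Step 2: a function $h$.* Let $\chi:\mathbb R\to[0,1]$ be the continuous function that vanishes outside $[\frac14,1]$, equals $1$ on $[\frac12,\frac34]$, and is affine on $[\frac14,\frac12]$ and on $[\frac34,1]$.

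If $\pi(x)\le0$, put $h(x,y)=\frac12-y$ and $K(x)=J_0$.

If $\pi(x)>0$, let $\xi(x)$ be the first index $\xi$ with $x_\xi>0$ and $p_\xi>0$. Write $J_{\xi(x)}=[c,c+d]$, and put
$$s(x)=\min\{x_{\xi(x)},\pi(x)\},\qquad h(x,y)=\frac32-\frac74\,\chi\Big(\frac{y-c}{d\,s(x)}\Big),\qquad K(x)=c+d\,s(x)\big[\tfrac12,\tfrac34\big].$$
In this case $K(x)\subset J_{\xi(x)}$ and
$$h(x,\cdot)\ge-\tfrac14\ \text{ on }Y,\qquad h(x,\cdot)=-\tfrac14\ \text{ on }K(x),\qquad h(x,\cdot)=\tfrac32\ \text{ outside }J_{\xi(x)}.\tag{4}$$
Since $J_{\xi(x)}\subset J_0$, this implies $h(x,y)\ge\frac12+y$.

The function $h$ is continuous and quasiconvex in $y$. Combining the two cases, we have
$$g_3^*(\pi(x),y)\le h(x,y)\le\tfrac32,\qquad \underline v(h)\le-\tfrac14.\tag{5}$$

*Step 3: $h$ has $l_x$.* Fix $y$, and let $x^\nu\to x$ in a simplex with finitely many vertices. After passing to subsequences, it is enough to treat two cases. In the first, $\pi(x^\nu)\le0$ for all $\nu$, and then $h(x^\nu,y)=h(x,y)$. In the second, $\pi(x^\nu)>0$ and $\xi(x^\nu)=\xi$ for all $\nu$.

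In the second case, suppose that $x_\xi>0$ and $\pi(x)>0$. The support of $x$ is eventually contained in that of $x^\nu$, so $\xi(x)=\xi$. Hence $s(x^\nu)\to s(x)>0$ and $h(x^\nu,y)\to h(x,y)$. If instead $x_\xi=0$ or $\pi(x)=0$, then $s(x^\nu)\to0$. The argument of $\chi$ is then nonpositive or tends to $+\infty$, so eventually $h(x^\nu,y)=\frac32\ge h(x,y)$.

*Step 4: the $G$-convex structure.* For $a\in X$ let $\kappa(a)=(\pi(a),K(a))\in I$. The formulas
$$\Gamma(A)=A\cup\operatorname{co}\{e_{\kappa(a)}:a\in A\},\qquad\Phi_A(\theta)=\sum_{a\in A}\theta_ae_{\kappa(a)}$$
make $X$ a $G$-convex space. Since $\pi(\Gamma(A))\subset\operatorname{co}\pi(A)$, composition with $\pi$ preserves quasiconcavity.

We claim that $h$ has $q_x$. It suffices to find, for each $x\in\operatorname{co}\{e_{\kappa(a)}:a\in A\}$, a point $a\in A$ with $h(x,\cdot)\ge h(a,\cdot)$. If $\pi(x)\le0$, then some $a\in A$ has $\pi(a)\le0$, and $h(x,\cdot)=h(a,\cdot)$. If $\pi(x)>0$, then $\xi(x)=\kappa(a)$ for some $a\in A$ with $\pi(a)>0$. Thus $J_{\xi(x)}=K(a)$. By (4), we have $h(x,\cdot)\ge-\frac14=h(a,\cdot)$ on $K(a)$, and $h(x,\cdot)=\frac32\ge h(a,\cdot)$ elsewhere. The claim is proved.

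Now split a pattern that does not contain $t_yq_xq_yt_x$ as in Remark 3, with $\mathcal A'=\{t_y\}$ and $\mathcal B'=\{t_x\}$. By Lemma 4(d), the first segment is realized by copies of $g_2(\pi(x),y)$. By Lemma 5(c), the second is realized using $m_1(\pi(x),y)$ and $m_2(\pi(x),y)$. The letters $t_x,u_x$ do not occur in the third, so it is realized by copies of $h$. By Lemma 4 and (5), the resulting chain satisfies $\overline v(f_1)\ge\frac14$ and $\underline v(f_N)\le-\frac14$. $\square$

Part (b) answers the question of the Introduction for the hypotheses and compactness assumptions of [4]. However many functions are used, and however often the four hypotheses are repeated, they must appear somewhere in Balaj's order. The function $h$ alone also shows that the one-function case of Corollary 8 fails for a noncompact $G$-convex space $X$, even when $Y$ is an interval.

The necessity parts of Theorems 7 and 9(a) use a noncompact $X$. We have not classified the valid patterns for pairs of infinite-dimensional compact convex sets, nor for pairs of compact $G$-convex spaces when $l_x$ or $u_y$ is allowed.
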